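# Function values that force solvability of nonlinear $P_*$-complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous $P_*$-mapping in the sense of Zhao has a solvable complementarity problem as soon as one of its values on the nonnegative orthant is positive. We determine all compact sets of values that force solvability in this way. For mappings with constant $\gamma\geqslant0$, a nonempty compact set $Y\subset\mathbb R^n$ does so if and only if $0\in Y$ or some convex combination of the vectors $y_+-(1+\gamma)y_-$, $y\in Y$, is positive. The weight $1+\gamma$ is independent of $n$, although Zhao's inequality controls only one negative product at a time. Sufficiency comes from a Farkas-type inequality for the limit directions of d-orientation sequences. Necessity comes from an explicit unsolvable problem for every other $Y$. For $\gamma=0$ and even $n$, we also give an example in which two values of size at most 3 on the unit cube force solvability, while every feasible point has norm exponential in $n$.

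*Keywords:* Complementarity problems; d-orientation sequence; $P_*$-mapping; strict feasibility; theorem of the alternative

## 1. Introduction

Given a continuous mapping $f:\mathbb R^n_+\to\mathbb R^n$, the complementarity problem (CP) asks for a vector $x$ with

$$x\geqslant0,\qquad f(x)\geqslant0,\qquad x^{\mathrm T}f(x)=0.\tag{1}$$

The mapping is *strictly feasible* if $f(u)>0$ for some $u\geqslant0$. For monotone $f$, strict feasibility implies that (1) is solvable [7], while feasibility does not [4]. Zhao [12] extended the first statement to nonlinear $P_*$-mappings by means of d-orientation sequences. The result was later carried over to wider classes of mappings [13], and strict feasibility was related to boundedness of the solution set [14].

Zhao's theorem deduces solvability from a single value of $f$. We ask what can be deduced from several values, none of which need be nonnegative. In the monotone case a positive average of values suffices, by the almost convexity of the range of a maximal monotone operator [5,10]. For affine mappings the same conclusion is trivial. Infeasibility certificates for monotone problems are computed by the homogeneous model of [1], and a homogeneous model for $P_0$ and $P_*$ problems was proposed in [11]. We know of no earlier counterpart of the convexity theorem for nonlinear $P_*$-mappings.

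The form of Zhao's definition matters here. It bounds only the *most negative* of the products $(x_i-x_i')(f_i(x)-f_i(x'))$ by $1+\gamma$ times the sum of the positive ones. The usual $P_*(\kappa)$ condition of Kojima et al. [3] bounds the *sum* of the negative products, and passing from the first condition to the second costs a factor $n-1$, even for matrices. We show that this factor disappears at infinity. For a continuous $P_*$-mapping with constant $\gamma$, problem (1) is solvable whenever there are points $u^k\geqslant0$ and weights $\lambda_k\geqslant0$ such that

$$\sum_{k=1}^m\lambda_k f_i(u^k)_+>(1+\gamma)\sum_{k=1}^m\lambda_k f_i(u^k)_-,\qquad i=1,\dots,n.\tag{2}$$

In fact (2) turns out to be equivalent to strict feasibility. It marks the exact limit of improvement: a compact set of nonzero values that does not yield (2) is always attained by an unsolvable problem of the same class.

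Section 2 develops the properties of graphs of $P_*$-mappings that we need. In Section 3 we prove an inequality for the limit directions of d-orientation sequences, and derive criterion (2) and a convexity theorem for $\gamma=0$. Section 4 contains the unsolvable problems. It also shows that, already for $\gamma=0$, the solution guaranteed by (2) can be exponentially far from the points $u^k$.

## 2. $P_*$-mappings and complete sets

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Scalar functions and inequalities apply to vectors componentwise, $x\circ y$ is the componentwise product, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)^{\mathrm T}$. Throughout, $\gamma\geqslant0$ is fixed and

$$\theta=1+\gamma,\qquad h(t)=t_+-\theta t_-,\qquad L_\sigma(\pi)=\sigma\sum_i(\pi_i)_+-\sum_i(\pi_i)_-\quad(\sigma>0).$$

The function $L_\sigma$ is strictly increasing in each variable and linear on each closed orthant. Put

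$$\Pi=\Big\{\pi\in\mathbb R^n:\ \max_i(\pi_i)_-\leqslant\theta\sum_i(\pi_i)_+\Big\}.$$

This is a closed cone whose only nonpositive element is $0$. Its defining inequality is preserved when a component is increased or a nonpositive component is deleted.

**Definition 2.1** ([12]). A mapping $f$ is a *$P_*$-mapping with constant $\gamma$* if $(x-x')\circ(f(x)-f(x'))\in\Pi$ for all $x,x'$ in its domain.

**Remark 2.1.** The $P_*(\kappa)$ condition requires $L_{1+4\kappa}\geqslant0$ on the same products. It implies Definition 2.1 with $\gamma=4\kappa$. Conversely, for $n\geqslant2$, Definition 2.1 implies it with $1+4\kappa=(n-1)\theta$, and no smaller value works in general. Indeed, let $f_1(x)=x_1$ and $f_i(x)=x_i-2\sqrt\theta\,x_1$ for $i\geqslant2$. Then $x_1f_1(x)=x_1^2$ and $x_if_i(x)\geqslant-\theta x_1^2$, with equality when $x_i=\sqrt\theta\,x_1$.

**Definition 2.2** ([12]). Let $d>0$. A sequence $\{x^r\}\subset\mathbb R^n_+$ with $\|x^r\|\to\infty$ is a *d-orientation sequence* of $f$ if there are scalars $\mu^r>0$ such that

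$$f(x^r)+\mu^rd\geqslant0,\qquad x^r\circ(f(x^r)+\mu^rd)=0.$$

We use Zhao's alternative theorem [12, Theorem 2.1]: *if $f$ is continuous and has no d-orientation sequence for some $d>0$, then (1) has a solution.* It applies to mappings given only on $\mathbb R^n_+$, since these extend continuously to $\mathbb R^n$ by $x\mapsto f(x_+)$.

Limits of rescaled graphs need not be graphs of functions, so we work with the following sets.

**Definition 2.3.** A set $G\subset\mathbb R^n\times\mathbb R^n$ is *complete* if $(x-x')\circ(y-y')\in\Pi$ for all $(x,y),(x',y')\in G$, and $\{x+y:(x,y)\in G\}=\mathbb R^n$. A subset of a complete set is called *extendable*.

The first lemma adapts Minty's parametrization of monotone graphs [6].

**Lemma 2.1.** *Let $G$ be complete.*

(a) *The map $(x,y)\mapsto x+y$ has an inverse $\Gamma_G:\mathbb R^n\to G$, which is Lipschitz with a constant $C$ depending only on $n$ and $\theta$. In particular, $G$ is closed.*

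(b) *Let $\varphi(x)=(\varphi_i(x_i))_i$, where all difference quotients of the functions $\varphi_i:\mathbb R\to\mathbb R$ lie in an interval $[c,c']\subset(0,\infty)$. Then $(x,y)\mapsto y+\varphi(x)$ maps $G$ onto $\mathbb R^n$.*

**Proof.** Take two points of $G$, and put $\eta=x-x'$, $\pi=\eta\circ(y-y')$ and $b=y+\varphi(x)-y'-\varphi(x')$. Then

$$\pi_i\leqslant\eta_ib_i-c\eta_i^2\leqslant\frac{b_i^2}{2c}-\frac{c\eta_i^2}{2}.$$

Thus $\sum_i(\pi_i)_+\leqslant\|b\|^2/(2c)$, and $\pi\in\Pi$ gives $\pi_i\geqslant-\theta\|b\|^2/(2c)$. It follows that

$$|x_i-x_i'|\leqslant c^{-1}\sqrt{1+\theta}\,\|b\|,\qquad\|y-y'\|\leqslant\|b\|+c'\|x-x'\|.\tag{3}$$

Taking $\varphi(x)=x$ proves (a). For (b), define $T(a)=y+\varphi(x)$, where $(x,y)=\Gamma_G(a)$. This map is continuous, and by (3), $\|a-a'\|$ is at most a constant times $\|T(a)-T(a')\|$. Hence $T$ is injective and has closed range. The range is open by invariance of domain, so it is $\mathbb R^n$. □

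Completeness is plainly preserved by translations and by the *exchange* $(x,y)\mapsto(y,x)$. It is also preserved by the *rescalings*

$$(x,y)\mapsto(sDx,\ tD^{-1}y),\qquad s,t>0,\quad D\text{ diagonal and nonsingular}.$$

Indeed, the products are multiplied by $st$, and Lemma 2.1(b) applies to $\varphi(x)=(s/t)D^2x$. Note that $D$ may have negative entries.

We write $G_k\to G$ if every point of $G$ is a limit of points $z_k\in G_k$, and every accumulation point of any sequence $z_k\in G_k$ belongs to $G$.

**Lemma 2.2.** *A sequence of complete sets $G_k$ that all meet one bounded set has a subsequence converging to a complete set. Consequently, if the $G_k$ are complete and $\operatorname{dist}(z,G_k)\to0$ for every $z\in E$, then $E$ is extendable.*

**Proof.** By Lemma 2.1(a) and the Arzelà–Ascoli theorem, a subsequence of $\Gamma_{G_k}$ converges locally uniformly to a map $\Gamma$. Along it, $G_k\to\Gamma(\mathbb R^n)$. The two components of $\Gamma(a)$ add up to $a$ and $\Pi$ is closed, so $\Gamma(\mathbb R^n)$ is complete. □

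**Lemma 2.3.** *Let $n\geqslant2$ and let $E$ be extendable. Suppose that $x_i=0$ on $E$ or that $y_i=0$ on $E$. Then deleting the coordinates $x_i,y_i$ gives an extendable set in dimension $n-1$.*

**Proof.** By exchange we may assume $y_i=0$ on $E$. Rescale $(x_i,y_i)$ to $(x_i/k,ky_i)$ and let $k\to\infty$. By Lemma 2.2, the set obtained from $E$ by replacing $x_i$ with $0$ lies in a complete set $G$. For two points of $G$ with $x_i+y_i=0$, the $i$th product is nonpositive. Hence these points, with the $i$th coordinates deleted, form a complete set. □

**Lemma 2.4.** *Let $G$ be complete, let $\xi\in\mathbb R^n$, and put $F_s=\{y:(s\xi,y)\in G\}$. Then $\mathbb R\xi\times F_s$ is extendable for almost every $s\in\mathbb R$.*

**Proof.** For each closed ball $B$ with rational center and radius, the set $T_B=\{s:F_s\cap B\neq\emptyset\}$ is closed. By Lebesgue's theorem, almost every $s$ is a density point of every $T_B$ that contains it. Fix such an $s$ and put

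$$G_k=\{(k(x-s\xi),y):(x,y)\in G\}.$$

Let $\tau\in\mathbb R$, $y\in F_s$ and $B\ni y$. By density there are $s_k\in T_B$ with $k(s_k-s)\to\tau$. Therefore $\limsup_k\operatorname{dist}((\tau\xi,y),G_k)\leqslant\operatorname{diam}B$. Since $B$ can be arbitrarily small, Lemma 2.2 applies. □

The next lemma produces points of a complete set between two given ones.

**Lemma 2.5.** *Let a complete set $G$ contain $(x^0,0)$ and $(x^1,v)$, where $v\geqslant0$ and $v_1>0$. Put $S=\{i:v_i>0\}$, and suppose that $x^0_i=x^1_i=0$ for $i\notin S$. Then for every $t\in(0,1)$ there is $(x,z)\in G$ such that*

$$z_1=tv_1,\qquad0\leqslant z_i\leqslant v_i\ \ (i\in S),\qquad(x-x^1)\circ z\leqslant0.$$

*Moreover, if $(x-x^1)\circ z=0$ for this point, then $x=x^1$ and $z_i=0$ for $i\notin S$.*

**Proof.** Let $J_1=\{tv_1\}$, and let $J_i=[0,v_i]$ for $i\in S\setminus\{1\}$. For $i\in S$ write $z_i=m_i+\delta_i$, where $m_i$ is the point of $J_i$ nearest to $z_i$. For $k\geqslant1$, Lemma 2.1(b), applied after exchange, gives $(x,z)\in G$ for which $w=x^1-x$ satisfies

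$$w_i=m_i/k+k\delta_i\quad(i\in S),\qquad w_i=z_i\quad(i\notin S).$$

We first show that these points are bounded as $k\to\infty$. Both

$$A=w\circ(v-z)\qquad\text{and}\qquad B=(x^1-x^0-w)\circ z$$

belong to $\Pi$. For $i\notin S$ we have $A_i=B_i=-z_i^2$. For $i\in S$, expand the products and absorb the terms of order $1+|\delta_i|$ by means of $-k\delta_i^2$. This gives

$$A_i\leqslant M+k\delta_i(v_i-m_i),\qquad B_i\leqslant M-k\delta_im_i,\tag{4}$$

with $M\geqslant0$ independent of $k$. For $i\in S\setminus\{1\}$ these inequalities read

$$A_i\leqslant M-kv_i(\delta_i)_-,\qquad B_i\leqslant M-kv_i(\delta_i)_+.\tag{5}$$

So all components of $A$ and $B$ except the first are at most $M$, whence $A_1,B_1\geqslant-n\theta M$. As $0<m_1<v_1$, it follows from (4) that $k\delta_1$ is bounded. Now all components of $A$ and $B$ are bounded above, hence also below. Thus $k\delta_i$ is bounded for $i\in S$ by (5), and $z_i$ is bounded for $i\notin S$.

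Pass to an accumulation point, again denoted by $(x,z)\in G$, and put $w=x^1-x$. Then $z_i\in J_i$ for $i\in S$, and $w_i=z_i$ for $i\notin S$. For $i\in S\setminus\{1\}$, we have $w_i\geqslant0$ if $z_i>0$, and $w_i\leqslant0$ if $z_i<v_i$. Consequently

$$w_iz_i\geqslant0,\qquad w_i(v_i-z_i)\leqslant0\qquad\text{for all }i\neq1.$$

Since $w\circ(v-z)\in\Pi$, this forces $w_1\geqslant0$, and so $w\circ z\geqslant0$.

Suppose finally that $w\circ z=0$. Then $w_i=z_i=0$ for $i\notin S$, and $w_1=0$. The vector $w\circ(v-z)\in\Pi$ is now nonpositive, so it vanishes. Hence $w\circ v=0$ and $w=0$. □

**Lemma 2.6.** *If $f:\mathbb R^n_+\to\mathbb R^n$ is a continuous $P_*$-mapping with constant $\gamma$, then*

$$G_f=\{(x,f(x)-w):\ x\geqslant0,\ w\geqslant0,\ x\circ w=0\}$$

*is complete.*

**Proof.** The product vector of two points of $G_f$ is $(x-x')\circ(f(x)-f(x'))+x\circ w'+x'\circ w$, which lies in $\Pi$. Given $a\in\mathbb R^n$, a solution $x$ of the CP for $g(x)=f(x)+x-a$ gives $(x,a-x)\in G_f$. Along a d-orientation sequence of $g$ we would have

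$$x^r_i(f_i(x^r)-f_i(0))\leqslant x_i^r(a_i-f_i(0)-x_i^r),\qquad i=1,\dots,n.$$

The right-hand sides are bounded above and their minimum tends to $-\infty$, contrary to Definition 2.1. By Zhao's alternative theorem, the CP for $g$ is solvable. □

## 3. Limit directions of d-orientation sequences

By Remark 2.1, the product vector of two points of a complete set need not satisfy $L_\theta\geqslant0$. We show that it does in two situations.

The first proof splits a vector into vectors of the same orthant with smaller supports. For subspaces this is the classical decomposition into elementary vectors [9]. A related decomposition was used by E.-Nagy and Végh [2] to bound the handicap of a matrix. Our sets have no linear structure, and the pieces will come from limits of rescalings.

**Lemma 3.1.** *If $\mathbb R\xi\times\{0,v\}$ is extendable, then $L_\theta(\xi\circ v)\geqslant0$.*

**Proof.** We use induction on $n$. We have $\xi\circ v\in\Pi$. For $n\leqslant2$ such a vector has at most one negative component, and the assertion follows. Let $n\geqslant3$. By Lemma 2.3 and induction,

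$$\text{the assertion holds whenever }\xi\circ v\text{ has a zero component.}\tag{6}$$

Suppose that it fails for some $\xi,v$. Then $\xi$ has no zero component, and after a rescaling we may assume $v\geqslant0$.

*Step 1: a product of two lines.* Keep $\xi$ fixed. The set

$$V=\{w\geqslant0:\ \mathbf 1^{\mathrm T}w=1,\ \mathbb R\xi\times\{0,w\}\text{ is extendable}\}$$

is compact by Lemma 2.2. The function $w\mapsto L_\theta(\xi\circ w)$ is linear on $\mathbb R^n_+$ and has a negative minimum on $V$. Replace $v$ by a minimizer of largest Euclidean norm. Then $v$ is not a proper convex combination of two distinct points of $V$, and $v>0$ by (6).

Let $G\supset\mathbb R\xi\times\{0,v\}$ be complete. By Lemma 2.4, choose $s$ such that $\mathbb R\xi\times F_s$ is extendable. For $t\in(0,1)$, apply Lemma 2.5 with $x^0=x^1=s\xi$. The vector $(x-s\xi)\circ z$ is nonpositive and lies in $\Pi$, so it is zero and $x=s\xi$. Thus $0,z,v\in F_s$. After normalization, both $z$ and $v-z$ belong to $V$, and the choice of $v$ gives $z=tv$.

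Hence $\mathbb R\xi\times\{tv:0\leqslant t\leqslant1\}$ is extendable. Dilating the second variable about $v/2$ and using Lemma 2.2, we find that $\mathbb R\xi\times\mathbb Rv$ is extendable. The rest of the proof uses only this fact, the inequality $L_\theta(\xi\circ v)<0$, and the absence of zero components. These properties are symmetric in $\xi$ and $v$.

*Step 2: one of the lines can be enlarged.* Now let $G\supset\mathbb R\xi\times\mathbb Rv$ be complete. Since $n\geqslant3$, there is a unit vector $e$ orthogonal to $\xi$ and $v$. For $(s,t)\in[0,1]^2$ and $k\geqslant1$, write

$$\Gamma_G(s\xi+tv+e/k)=\big(s\xi+\alpha_k(s,t)/k,\ tv+\beta_k(s,t)/k\big).$$

The functions $\alpha_k,\beta_k$ are continuous, have norms at most $C$, and add up to $e$. So at each point of the square, $e^{\mathrm T}\alpha_k\geqslant1/2$ or $e^{\mathrm T}\beta_k\geqslant1/2$. By exchange we may assume that, for infinitely many $k$, the second inequality holds on a set of area at least $1/2$. For these $k$, Fubini's theorem gives $t_k$ such that

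$$I_k=\{s\in[0,1]:e^{\mathrm T}\beta_k(s,t_k)\geqslant1/2\}$$

has measure at least $1/2$.

The complete sets $G_k=\{(x,k(y-t_kv)):(x,y)\in G\}$ contain $\mathbb R\xi\times\mathbb Rv$ and the points $(s\xi+\alpha_k(s,t_k)/k,\ \beta_k(s,t_k))$. Pass to a subsequence with $G_k\to G'$. The numbers $s$ that belong to infinitely many $I_k$ of this subsequence form a set of measure at least $1/2$. For each of them, $G'$ contains $\{s\xi\}\times\mathbb Rv$ and a point $(s\xi,\beta)$ with $e^{\mathrm T}\beta\geqslant1/2$. Lemma 2.4, applied to $G'$, shows that

$$\mathbb R\xi\times(\mathbb Rv\cup\{\beta\})\quad\text{is extendable for some }\beta\notin\mathbb Rv.$$

*Step 3: decomposition.* Put

$$t_0=\min_i\beta_i/v_i,\qquad t_1=\max_i\beta_i/v_i,\qquad w=\beta-t_0v,\qquad w'=t_1v-\beta.$$

Then $t_0<t_1$. Each of $w,w'$ lies in the closed orthant containing $v$ and has a zero component. By translation, $\mathbb R\xi\times\{0,w\}$ and $\mathbb R\xi\times\{0,w'\}$ are extendable. Hence (6) gives

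$$(t_1-t_0)L_\theta(\xi\circ v)=L_\theta(\xi\circ w)+L_\theta(\xi\circ w')\geqslant0,$$

a contradiction. □

**Definition 3.1.** A complete set $G$ is *asymptotic* if $(x,y)\in G$ implies $(0,y)\in G$.

This property is preserved by rescalings, by translations of the second variable, and by the limits in Lemma 2.2.

**Lemma 3.2.** *If $G$ is asymptotic and $(\nu,p),(0,y)\in G$, then $L_\theta(\nu\circ(p-y))\geqslant0$.*

**Proof.** Let $Q\subset\Pi$ be the cone of all vectors $\pi=\nu\circ(p-y)$ that arise in this way from asymptotic sets in dimension $n$. We claim that for each $\pi\in Q$,

$$\text{some asymptotic set contains }(0,0)\text{ and }(\operatorname{sgn}\pi,|\pi|).\tag{7}$$

To see this, translate so that $y=0$, and rescale by $(D,D^{-1})$. Take $D_{ii}=(\operatorname{sgn}\pi_i)/\nu_i$ if $\pi_i\neq0$, take $D_{ii}=1/k$ if $p_i=0$, and take $D_{ii}=k$ otherwise. Letting $k\to\infty$ proves (7). Applying (7) and Lemma 2.2 to a convergent sequence with a constant sign pattern, we also see that $Q$ is closed.

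Suppose that $L_\theta$ is negative somewhere on $Q$. On the compact set $Q_1=\{\pi\in Q:\sum_i|\pi_i|=1\}$, the ratio $\sum_i(\pi_i)_-/\sum_i(\pi_i)_+$ is continuous and has a maximum $\sigma>\theta$. Thus $L_\sigma\geqslant0$ on $Q$. Among the zeros of $L_\sigma$ in $Q_1$, choose $\pi$ of largest Euclidean norm. Put $\nu=\operatorname{sgn}\pi$ and $v=|\pi|$, number the coordinates so that $v_1>0$, and take $G$ as in (7).

For $t\in(0,1)$, let $(x,z)\in G$ be given by Lemma 2.5 with $x^0=0$ and $x^1=\nu$. Since $(0,z)\in G$, both $x\circ z$ and $\nu\circ(v-z)$ lie in $Q$. Also $x\circ z\leqslant\nu\circ z$, and the vectors $\nu\circ z$ and $\nu\circ(v-z)$ lie in a common orthant. Therefore

$$0\leqslant L_\sigma(x\circ z)+L_\sigma(\nu\circ(v-z))\leqslant L_\sigma(\nu\circ z)+L_\sigma(\nu\circ(v-z))=L_\sigma(\pi)=0.$$

Equality forces $x\circ z=\nu\circ z$. By Lemma 2.5, $x=\nu$ and $z$ vanishes outside the support of $v$. Moreover, $\nu\circ z$ and $\nu\circ(v-z)$ are nonzero elements of $Q$ on which $L_\sigma$ vanishes, and $\pi$ is a proper convex combination of their normalizations in $Q_1$. The choice of $\pi$ gives $z=tv$.

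Thus $G$ contains $\{0,\nu\}\times\{tv:0\leqslant t\leqslant1\}$. Dilating about $v/2$, we find that $\{0,\nu\}\times\mathbb Rv$ is extendable. After exchange, Lemma 3.1 gives $L_\theta(\pi)\geqslant0$. This contradicts $L_\theta(\pi)<L_\sigma(\pi)=0$. □

We can now prove the main result of this section.

**Theorem 3.1.** *Let $f:\mathbb R^n_+\to\mathbb R^n$ be a continuous $P_*$-mapping with constant $\gamma$, and let $\{x^r\}$ be a d-orientation sequence of $f$ with multipliers $\mu^r$. Then $(x^r/d^{\mathrm T}x^r,\ \mu^r)$ is bounded for large $r$, and each of its accumulation points $(\nu,\mu)$ as $r\to\infty$ satisfies*

$$\nu^{\mathrm T}h(f(u)+\mu d)\leqslant0\qquad\text{for all }u\geqslant0.\tag{8}$$

**Proof.** The points $(x^r,-\mu^rd)$ and $(0,f(0))$ belong to $G_f$, so $-x^r\circ(f(0)+\mu^rd)\in\Pi$. If $x^r\neq0$, this implies $f_i(0)+\mu^rd_i\leqslant0$ for some $i$. Boundedness follows.

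Take $r_k\to\infty$ along which the pairs converge to $(\nu,\mu)$. The sets

$$G_k=\{(x/d^{\mathrm T}x^{r_k},\ y):(x,y)\in G_f\}$$

are complete by Lemma 2.6, and they contain $(0,f(0))$. Along a subsequence they converge to a complete set $G$. This set contains $(\nu,-\mu d)$, and it contains $(0,y)$ for every $(x,y)\in G_f$. The second component of any point of $G$ is a limit of such vectors $y$. Since $G$ is closed, it is asymptotic. Lemma 3.2, applied to $(\nu,-\mu d)$ and $(0,f(u))$, gives

$$0\leqslant L_\theta\big(-\nu\circ(f(u)+\mu d)\big)=-\nu^{\mathrm T}h(f(u)+\mu d).\qquad\square$$

**Remark 3.1.** Comparing $x^r$ directly with $u$, as in [12, Section 4], gives $-\nu\circ(f(u)+\mu d)\in\Pi$. For $n\geqslant2$ this yields (8) only with $(n-1)\theta$ in place of $\theta$. Under the stronger $P_*(\gamma/4)$ condition of [3], the direct comparison does give (8). Lemmas 3.1 and 3.2 are what remove the factor $n-1$ under Definition 2.1.

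**Theorem 3.2.** *For a continuous $P_*$-mapping $f:\mathbb R^n_+\to\mathbb R^n$ with constant $\gamma$, the following are equivalent.*

(a) *$f$ is strictly feasible.*

(b) *Condition (2) holds for some points $u^1,\dots,u^m\geqslant0$ and weights $\lambda_k\geqslant0$.*

(c) *There is no nonzero $\nu\geqslant0$ such that $\nu^{\mathrm T}h(f(u))\leqslant0$ for all $u\geqslant0$.*

*If they hold, then $f$ has no d-orientation sequence for any $d>0$, and (1) is solvable.*

**Proof.** Condition (2) says that $\sum_k\lambda_kh(f(u^k))>0$. Hence (a) implies (b), and (b) implies (c). If (b) fails, the convex hull of $h(f(\mathbb R^n_+))$ misses the open positive orthant, and separating these two sets shows that (c) fails.

Assume (b). Since $h$ is increasing and $\mu\geqslant0$, inequality (8) would contradict (c). So there is no d-orientation sequence, and (1) is solvable. For small $\varepsilon>0$, the mapping $f-\varepsilon\mathbf 1$ also satisfies (b). A solution $x$ of its CP has $f(x)\geqslant\varepsilon\mathbf 1$, which proves (a). □

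The next corollary extends the complementarity form of Minty's convexity theorem [5] from monotone mappings to all $P_*$-mappings with $\gamma=0$. By Remark 2.1, the least $\kappa$ of such a mapping can be as large as $(n-2)/4$.

**Corollary 3.1.** *Let $f:\mathbb R^n_+\to\mathbb R^n$ be a continuous $P_*$-mapping with constant $\gamma=0$. Then the set of $q$ for which the CP for $f+q$ is solvable has convex interior and convex closure.*

**Proof.** Let $W$ be the open set of $q$ for which $f+q$ is strictly feasible. Suppose that $f(u^k)+q^k>0$ for $k=1,2$, and let $q=\lambda_1q^1+\lambda_2q^2$ be a convex combination. Then $\sum_k\lambda_k(f(u^k)+q)>0$. Since $h$ is the identity, Theorem 3.2 gives $q\in W$. Thus $W$ is convex, and the set in question lies between $W$ and its closure. □

## 4. Sharpness of the existence theorem

**Definition 4.1.** A set $Y\subset\mathbb R^n$ *forces solvability for the constant $\gamma$* if (1) is solvable for every continuous $P_*$-mapping $f:\mathbb R^n_+\to\mathbb R^n$ with constant $\gamma$ such that $Y\subset f(\mathbb R^n_+)$.

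The theorem of [12, Section 4] corresponds to sets containing a positive vector. The following is the complete answer for compact sets, and in particular for finite ones.

**Theorem 4.1.** *Let $n\geqslant1$ and $\gamma\geqslant0$. A nonempty compact set $Y\subset\mathbb R^n$ forces solvability for the constant $\gamma$ if and only if $0\in Y$ or the convex hull of $h(Y)$ contains a positive vector. When both conditions fail, the unsolvable problem can be given by a mapping that is continuous and $P_*(\gamma/4)$ on all of $\mathbb R^n$.*

**Proof.** A zero of $f$ in $\mathbb R^n_+$ solves (1), so sufficiency follows from Theorem 3.2.

Suppose that both conditions fail. The set $Z=h(Y)$ is compact and does not contain $0$. By separation, there is a unit vector $\nu\geqslant0$ with $\nu^{\mathrm T}z\leqslant0$ on $Z$. Put

$$Z_0=Z\cap\nu^\perp,\qquad\rho(p)=\min\{1,\operatorname{dist}(p,Z_0)\}\quad(p\in\nu^\perp),$$

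where $\rho=1$ if $Z_0$ is empty. Define the continuous mapping

$$g(p+t\nu)=p-\Big(\frac{\rho(p)^2}{1+t_+}+t_-\Big)\nu,\qquad p\in\nu^\perp,\ t\in\mathbb R.\tag{9}$$

We first show that $g$ is monotone. Take $x=p+t\nu$ and $x'=p'+t'\nu$, and abbreviate $\rho=\rho(p)$, $\rho'=\rho(p')$. If $t,t'\geqslant0$, then with $s=1+t$ and $s'=1+t'$,

$$\begin{aligned}(x-x')^{\mathrm T}(g(x)-g(x'))&=\|p-p'\|^2-\rho^2-\rho'^2+\frac{s'}s\rho^2+\frac s{s'}\rho'^2\\&\geqslant\|p-p'\|^2-(\rho-\rho')^2\geqslant0.\end{aligned}$$

If $t,t'\leqslant0$, the same inner product equals

$$\|p-p'\|^2-(t-t')(\rho^2-\rho'^2)+(t-t')^2,$$

which is nonnegative because $|\rho^2-\rho'^2|\leqslant2\|p-p'\|$. The remaining case follows by splitting the segment $[x,x']$ where it crosses $\nu^\perp$.

Let $R=\max_{z\in Z}\|z\|$ and $c=(2R+1)\mathbf 1$, and set

$$f(x)=h^{-1}(g(x-c)).$$

The difference quotients of $h^{-1}$ lie in $[1/\theta,1]$. So each product $\pi_i$ for $f$ is the corresponding product $\tilde\pi_i$ for $g$ times a number in this interval, and

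$$\sum_i(\pi_i)_-\leqslant\sum_i(\tilde\pi_i)_-\leqslant\sum_i(\tilde\pi_i)_+\leqslant\theta\sum_i(\pi_i)_+.$$

Thus $f$ is $P_*(\gamma/4)$, and hence a $P_*$-mapping with constant $\gamma$.

Next we show that $Y\subset f(\mathbb R^n_+)$. Let $z=p-b\nu\in Z$, where $p\in\nu^\perp$ and $0\leqslant b\leqslant R$. If $b=0$, then $\rho(p)=0$ and $g(p)=z$. If $b>0$, the expression in parentheses in (9) takes the value $b$, since it tends to $\infty$ as $t\to-\infty$ and to $0$ as $t\to\infty$. In either case $z=g(p+t\nu)$ for some $t\geqslant-R$. The point $u=c+p+t\nu$ is positive, and $f(u)=h^{-1}(z)$.

Finally, suppose that $f(x)\geqslant0$, where $x=c+p+t\nu$. Then $\nu^{\mathrm T}g(p+t\nu)\geqslant0$, so $\rho(p)=0$ and $t\geqslant0$ by (9). Hence $p\in Z_0$, $x>0$ and $f(x)=h^{-1}(p)\neq0$. It follows that $x^{\mathrm T}f(x)>0$, and (1) has no solution. □

**Example 4.1.** Let $n\geqslant2$, $a>0$, and

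$$y^1=(a,-1,1,\dots,1)^{\mathrm T},\qquad y^2=(-1,a,1,\dots,1)^{\mathrm T}.$$

By Theorem 4.1, the set $\{y^1,y^2\}$ forces solvability exactly when $a>1+\gamma$. Taking $a=1+\gamma$ shows that the weight in (2) cannot be lowered in any dimension $n\geqslant2$.

Now let $\gamma>0$, and let $f$ be the mapping constructed above for $a=1+\gamma$. The vector $\bar y=(y^1+y^2)/2$ is positive, so $f+q^k$ is strictly feasible for $q^k=\bar y-y^k$, $k=1,2$. The midpoint of $q^1$ and $q^2$ is $0$, where the problem is unsolvable. Hence Corollary 3.1 fails for every $\gamma>0$ and $n\geqslant2$.

**Remark 4.1.** For $n=2$, $\gamma=0$ and $Y=\{(1,0)^{\mathrm T}\}$, Theorem 4.1 gives a feasible monotone CP without a solution. This is the phenomenon found by Megiddo [4] and recalled in [12, Remark 4.1].

A single positive value also locates the solutions. For instance, suppose that $\gamma=0$, $u\in[0,1]^n$ and $f(u)=\mathbf 1$. Any solution $x$ satisfies $(x_i-u_i)(f_i(x)-1)\leqslant1-x_i$, so Definition 2.1 gives $x_i\leqslant n$. Our last result shows that no polynomial bound survives when $\mathbf 1$ is only the average of two values.

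**Theorem 4.2.** *For every even $n$ there are a continuous $P_*$-mapping $f:\mathbb R^n\to[-1,3]^n$ with constant $\gamma=0$ and points $u^1,u^2\in[0,1]^n$ such that*

$$\tfrac12\big(f(u^1)+f(u^2)\big)=\mathbf 1,$$

*but $f(x)\geqslant0$ implies $x_i\geqslant\frac58\exp(n/8)$ for all $i$. In particular, (1) is solvable and every solution satisfies this lower bound.*

**Proof.** On the box $B=[-1,3]^n$ define

$$\omega(y)=\exp\Big(\frac n8-\frac14\sum_j(y_j)_-\Big),\qquad X_i(y)=\frac{\omega(y)(y_i+5)}8.$$

Take distinct $y,y'\in B$, ordered so that $\omega=\omega(y)\geqslant\omega'=\omega(y')$. Put $\delta=\omega-\omega'$, $\eta=y-y'$ and $\pi=(X(y)-X(y'))\circ\eta$. Then

$$8\pi_i=\omega\eta_i^2+\delta(y_i'+5)\eta_i,\qquad4\leqslant y'_i+5\leqslant8.$$

Minimizing over $\eta_i$ gives $8\pi_i\geqslant-16\delta^2/\omega$. On the other hand,

$$\frac\delta\omega\leqslant\log\frac\omega{\omega'}\leqslant\frac14\sum_j(\eta_j)_+,\qquad\text{so}\qquad8\sum_j(\pi_j)_+\geqslant4\delta\sum_j(\eta_j)_+\geqslant\frac{16\delta^2}\omega.$$

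Thus $\pi\in\Pi$ with $\theta=1$. Moreover, $\pi$ has a positive component. This follows from the last inequality if $\delta>0$, and from $8\pi_i=\omega\eta_i^2$ if $\delta=0$.

For every $x\in\mathbb R^n$ there is $y\in B$ such that $x-X(y)$ lies in the normal cone of $B$ at $y$, because a variational inequality with a continuous mapping on a compact convex set is solvable. If $y,y'$ correspond in this way to $x,x'$, the product structure of the normal cone gives

$$(x-x')\circ(y-y')\geqslant(X(y)-X(y'))\circ(y-y').$$

Hence $y$ is uniquely determined by $x$, and $f(x)=y$ defines a $P_*$-mapping with constant $0$. It is continuous, since its graph is closed and its values lie in $B$.

Let $y^1$ have its first $n/2$ components equal to $3$ and the others equal to $-1$, and let $y^2=2\cdot\mathbf 1-y^1$. Then $\omega(y^k)=1$. The points $u^k=X(y^k)$ therefore lie in $\{1/2,1\}^n$, and $f(u^k)=y^k$. Solvability follows from Theorem 3.2.

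If $y=f(x)\geqslant0$, then no component of $y$ is at its lower bound, so $x\geqslant X(y)$. Since $\omega(y)=\exp(n/8)$ and $y_i+5\geqslant5$, the stated bound follows. □

**Remark 4.2.** If a monotone mapping takes the same values $y^k$ at the same points $u^k$, then every solution satisfies $x^{\mathrm T}y^k\leqslant(u^k)^{\mathrm T}y^k=5n/4$, and averaging gives $\sum_ix_i\leqslant5n/4$. By Theorem 4.1, exactly the same compact sets of values force solvability for monotone mappings and for $P_*$-mappings with $\gamma=0$. The two classes nevertheless differ exponentially in how far away the solution can be.
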